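\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{The price of volatility uncertainty in Kalman filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much accuracy is lost when the noise covariances of a linear Gaussian system are unknown and change arbitrarily over time. The system matrices are known, the state has dimension $n$, and the process and measurement covariances are known within factors $\kappa$ and $\rho$. The loss is the cumulative squared error in the noise-free output. The price is the best achievable ratio to the Kalman filter that is told the covariances, in the worst case over systems and horizons. With $\gamma=\max\{1,\kappa/\rho\}$, the price has order $\rho\sqrt\gamma$ if $\gamma\le n^2$ and order $\rho n\log(2\gamma)$ if $\gamma\ge n^3$. In between, we determine it within a factor $O(\log 2n)$. Affine filters have price of order $\rho\sqrt\gamma$ throughout. A recursive bank of restarted Kalman filters attains the logarithmic rate. If the directions of the process noise are known, the price has order $\rho\log(2\gamma)$ in every dimension.
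\\[2ex]
\noindent\textbf{Keywords}: Volatility uncertainty, adaptive Kalman filtering, competitive ratio.
\end{abstract}

\section{Introduction}
The Kalman filter needs the process and measurement covariances $Q_t$ and $R_t$, which are rarely known and often vary over time. Distributionally robust filters protect against the least favorable model in a ball around a reference \cite{zorzi,shafiee,kargin}. Han \cite{han} singled out the case of volatility uncertainty, where the system matrices are trusted and only covariances are in doubt, and treated it with bicausal optimal transport. Acciaio, Hou and Kolleck \cite{acciaio} recently solved a full-horizon version. Once the reference is fixed, all these filters are affine in the measurements.

A minimax guarantee concerns the worst model in the ball. It does not say how close the filter comes to the Kalman filter for the covariances that actually occur. This is what matters in the tracking experiment of \cite{han}, where the true covariances drift away from a calibrated reference. This paper makes that comparison for arbitrary time-varying systems and arbitrary covariance paths.

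Suppose $Q_t$ and $R_t$ are known within factors $\kappa$ and $\rho$, and errors are measured in the output $C_tx_t$. The two uncertainties have very different prices. If $R_t$ is known, the best affine filter loses a factor of order $\sqrt\kappa$ on the worst system. We construct a recursive nonlinear filter that loses only $O(n\log 2\kappa)$ on every system, with no stability, observability or slow-variation assumption. This is optimal for $\kappa\ge n^3$, while an affine filter already has the optimal order for $\kappa\le n^2$. The factor $n$ disappears when the noise directions are known. In contrast, no filter avoids the full factor $\rho$ on the worst system. Even with one scalar sensor the price is $\rho^{1-o(1)}$ when $n$ grows like $\sqrt{\log\rho}$.

The ratio criterion was used by Eldar and Merhav \cite{eldar} for static linear estimators. Multiple-model and variational filters \cite{blom,huang,viking} track changing covariances, but we know of no comparable guarantee for them. Regret bounds for learning a Kalman filter, such as \cite{ye}, treat time-invariant models. Dynamic regret bounds for regression \cite{baby,jacobsen} involve the horizon and the path length of the parameter, rather than the oracle's error. The oracle in \cite{chen} knows which measurements are corrupted. For unknown measurement variances, the closest lower bounds concern static problems \cite{liang,compton,schramm}.

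Our proofs borrow exponential weighting of affine estimators \cite{leung,dalalyan}, priors on restart times \cite{herbster}, the method of mixtures \cite{abbasi}, and determinantal tilting of Poisson samples \cite{derezinski}. The new ingredients are restarts from a conservative filter on a clock driven by the Riccati equation, the use of the tilt to compress a volatility path, and a recursive way to hide precise measurements. Our constants are large and not optimized. The dimension-free filter is not claimed to be efficiently computable.

Section \ref{sec:form} defines the price. Section \ref{sec:main} states the results and the algorithm. Section \ref{sec:ex} applies them to the two models of \cite{han}. All proofs are in Appendix \ref{sec:app}.

We write $\succeq$ for the positive semi-definite order and $\KL$ for relative entropy. Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

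\section{Problem formulation}\label{sec:form}
\subsection{Kalman filter}
For $t=1,\dots,T$, consider
\begin{equation}\label{model}
x_t=A_tx_{t-1}+w_t\in\R^n,\qquad s_t=C_tx_t,\qquad y_t=s_t+v_t\in\R^m,
\end{equation}
with independent noises $w_t\sim N(0,Q_t)$ and $v_t\sim N(0,R_t)$. We set $x_0=0$, so $w_1$ carries the initial uncertainty. A filter is a sequence of estimates $\hat s_t(y_{1:t})$, and its risk is
\[
J(\hat s)=\E\sum_{t=1}^T\|\hat s_t-s_t\|^2 .
\]
The Kalman filter with design $(Q,R)$ has $\Sigma_0=0$ and
\[
P_t=A_t\Sigma_{t-1}A_t^\top+Q_t,\quad S_t=C_tP_tC_t^\top,\quad
\Sigma_t=P_t-P_tC_t^\top(S_t+R_t)^{-1}C_tP_t .
\]
When the design is correct, we call this filter the oracle. It attains the least possible risk,
\[
L(Q,R)=\sum_t\ell_t(Q,R),\qquad \ell_t(Q,R)=\tr[C_t\Sigma_tC_t^\top].
\]
We write $\ell_t(Q)$ and $L(Q)$ when $R_t=I$. In that case, if $\mu_t$ is the predicted output, the estimate of $s_t$ is
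\begin{equation}\label{affine}
f_t=\mu_t+G_t(y_t-\mu_t),
\end{equation}
where $G_t=S_t(I+S_t)^{-1}=C_t\Sigma_tC_t^\top$.

Let $\xi_{g,t}=x_t-A_t\cdots A_{g+1}x_g$ be the part of $x_t$ created after time $g$, with $\xi_{t,t}=0$. Let $K_{g,e}$ be the covariance of the stacked vector $(C_t\xi_{g,t})_{g<t\le e}$. Then $K(Q)=K_{0,T}$ is the covariance of $s_{1:T}$, and
\[
D(Q)=\tr\big[K(Q)(I+K(Q))^{-1}\big]
\]
is the total smoothing error when $R_t=I$. We use the following standard facts.

\begin{lemma}\label{lem:kf}
\begin{enumerate}
\item[(a)] $P_t$, $\Sigma_t$ and $\ell_t$ are nondecreasing, concave and positively homogeneous of degree one in $(Q,R)$.
\item[(b)] $\tr[K_{g,e}(I+K_{g,e})^{-1}]\le\sum_{t=g+1}^e\ell_t(Q)$. In particular, $D(Q)\le L(Q)$. If the sum is at most $1/2$, then $\tr[K_{g,e}]$ is at most twice the sum.
\item[(c)] Run a Kalman filter with $R_t=I$ on consecutive measurements, stacked as $Y$, from any initial prediction. Let $\bar Y$ and $V$ be the mean and covariance of $Y$ in its design model. For any data,
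\[
\sum_t\|y_t-f_t\|^2\le(Y-\bar Y)^\top V^{-1}(Y-\bar Y),\qquad \sum_t\log\det(I+S_t)=\log\det V .
\]
\end{enumerate}
\end{lemma}

\subsection{Volatility uncertainty}
A system consists of $T$, $m$ and known matrices $A_t$, $C_t$, $Q^0_t\succ0$, with some $C_t\ne0$. Given $\kappa,\rho\ge1$, the filter knows only that
\begin{equation}\label{range}
Q^0_t\preceq Q_t\preceq\kappa Q^0_t,\qquad \rho^{-1}I\preceq R_t\preceq I .
\end{equation}
Thus outputs and errors are expressed in units where the upper bound on $R_t$ is the identity. The price of volatility uncertainty is
\[
\Pi(n,\kappa,\rho)=\sup_{\text{systems}}\ \inf_{\hat s}\ \sup_{(Q,R)}\frac{J(\hat s)}{L(Q,R)}\ \ge 1 .
\]
The systems have state dimension $n$, and $(Q,R)$ runs over deterministic paths satisfying \eqref{range}. Restricting to affine filters defines $\Pi_{\rm aff}$.

We say that the noise directions are known if
\begin{equation}\label{dir}
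Q_t=Q_t(q):=\sum_{j\in\mathcal J_t}q_jb_jb_j^\top,\qquad 1\le q_j\le\kappa .
\end{equation}
Here the finite disjoint sets $\mathcal J_t$ and the vectors $b_j$ are part of the system, and $Q^0=Q(1)$. This covers diagonal covariances and unknown multiples of a known matrix. The price for this class is $\Pi_{\rm dir}$.

Our recursive filter also tolerates volatility that reacts to the hidden state. Suppose the noises are adapted to a filtration $(\cF_t)$, each $Q_t$ is $\cF_{t-1}$-measurable, and for all vectors $\theta$,
\begin{equation}\label{subg}
\E[e^{\theta^\top w_t}\mid\cF_{t-1}]\le e^{\theta^\top Q_t\theta/2},\qquad
\E[e^{\theta^\top v_t}\mid\cF_{t-1},w_t]\le e^{\|\theta\|^2/2}.
\end{equation}
Then $L(Q)$ denotes the value of the Riccati recursion along the realized path. In this generality it is a benchmark, and need not be the risk of any filter.

\section{Competitive filters}\label{sec:main}
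\subsection{Main theorem}
\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\kappa,\rho\ge1$. Put $\gamma=\max\{1,\kappa/\rho\}$ and $k=\min\{n,\sqrt\gamma\}$. Then
\begin{equation}\label{main}
\rho\,k\log(1+\gamma/k^2)\ \lesssim\ \Pi(n,\kappa,\rho)\ \lesssim\ \rho\min\{\sqrt\gamma,\ n\log(2\gamma)\},
\end{equation}
and
\[
\Pi_{\rm aff}(n,\kappa,\rho)\asymp\rho\sqrt\gamma,\qquad \Pi_{\rm dir}(n,\kappa,\rho)\asymp\rho\log(2\gamma).
\]
In particular, $\Pi\asymp\rho\sqrt\gamma$ if $\gamma\le n^2$, and $\Pi\asymp\rho n\log(2\gamma)$ if $\gamma\ge n^3$.
\end{theorem}

For $n^2<\gamma<n^3$, the two sides of \eqref{main} differ by at most a factor $O(\log 2n)$. We do not close this gap. The affine rate is attained by one Kalman filter with the inflated design $(\rho\sqrt\gamma\,Q^0,I)$. Hence covariance inflation, the mechanism behind robust filters, has the optimal worst-case order when $\kappa\le n^2\rho$.

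\subsection{Aggregation with restarts}
Consider a countable family of filters $f^\alpha$ of the form \eqref{affine}, where $\mu_t^\alpha$ and $0\preceq G^\alpha_t\preceq I$ are functions of $y_{1:t-1}$. Given a prior $\pi$ on the family, define
\begin{equation}\label{ew}
r^\alpha_t=\|y_t-f^\alpha_t\|^2+5\,\tr[G^\alpha_t],\qquad
\pi_t(\alpha)\propto\pi(\alpha)\,e^{-\sum_{u\le t}r^\alpha_u/20},\qquad
\hat s_t=\sum_\alpha\pi_t(\alpha)f^\alpha_t .
\end{equation}
The weights include the current measurement, so no bound on the signal is needed. The next lemma is a sequential, constant-factor form of the inequalities in \cite{leung,dalalyan}.

\begin{lemma}\label{lem:ew}
Assume \eqref{subg} and put $\Delta^\alpha=\sum_t(r_t^\alpha-\|v_t\|^2)$. For every possibly random probability $\nu$ on the family,
\[
J(\hat s)\le\E\Big[2\sum_\alpha\nu(\alpha)\Delta^\alpha+40\,\KL(\nu\|\pi)\Big].
\]
\end{lemma}

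The filter of \cite{han} questions its previous error covariance at every step. We do so at selected times, and let the data decide whether the doubt was justified. Define the clock $\Lambda_t=\sum_{u\le t}\ell_u(Q^0)$, and call $t$ a \emph{checkpoint} if $\lfloor4\kappa\Lambda_t\rfloor>\lfloor4\kappa\Lambda_{t-1}\rfloor$. In the background we run the conservative Kalman filter with design $(\kappa Q^0,I)$. Let $\bar x_t$ and $\bar P_t$ be its predicted state and covariance before $y_t$ is seen. The bank starts with one member, born at time $0$, with state $0$, covariance $0$ and weight $1$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State \textbf{Prediction:} Propagate each member with $A_t$ and $Q^0_t$.
\State \textbf{Restart:} If $t$ is a checkpoint, add a member born at $t$, with prediction $(\bar x_t,\bar P_t)$. An older member born at $g$ gives it the fraction $1/(1+\kappa)$ of its weight if $\Lambda_t-\Lambda_g<1/4$. Otherwise the older member gives all its weight and is deleted.
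\State \textbf{Update:} Apply the Kalman update with $y_t$ and $R_t=I$ to each member. Multiply its weight by $e^{-r_t/20}$, with $r_t$ as in \eqref{ew}, and normalize the weights.
\State \textbf{Output:} The weighted average $\hat s_t$ of the members' estimates $f_t$.
\end{algorithmic}
\caption{Restarted Kalman bank at time $t$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:bank}
Assume \eqref{subg} with $Q^0_t\preceq Q_t\preceq\kappa Q^0_t$. For every system, Algorithm \ref{alg} satisfies
\[
J(\hat s)\le400\,n\log(2\kappa)\,\E[L(Q)] .
\]
At time $t$ it has at most $\min\{t+1,\kappa+2\}$ members.
\end{theorem}

\subsection{Known noise directions}
Under \eqref{dir}, the number of unknown variances can be arbitrarily large. Nevertheless, a random design with $O(D(Q))$ nonzero variances on average is good enough, and each of them costs only $O(\log2\kappa)$ in relative entropy. This removes the dimension.

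\begin{theorem}\label{thm:dir}
For every system of the form \eqref{dir} and every $\kappa\ge1$, there is a filter with the following property. If \eqref{subg} holds with $Q=Q(q)$ for some deterministic $q$ with entries in $[1,\kappa]$, then
\[
J(\hat s)\le20\,L(Q)+440\log(2\kappa)\,D(Q).
\]
\end{theorem}

The logarithm multiplies only the smoothing error. Unlike Algorithm \ref{alg}, this filter uses the system matrices of the whole horizon in advance.

\subsection{A single sensor}
For $\kappa=1$, the lower bound of order $\rho$ uses two simultaneous sensors, one of which is precise. With one sensor, the oracle also pays for its errors while it waits for a precise measurement. Nearly the same lower bound still holds.

\begin{theorem}\label{thm:single}
There is a universal $c>0$ such that, for all $n$ and $\rho$, the price with $\kappa=1$ over systems with $m=1$ is at least $c^n\rho^{1-2/n}$. For $n=\lceil\sqrt{\log\rho}\,\rceil$ and $\rho\to\infty$, this is $\rho\,e^{-O(\sqrt{\log\rho})}$.
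\end{theorem}

\section{Examples}\label{sec:ex}
\subsection{Target tracking}
For observable systems with bounded process covariances, the guarantee extends to the whole state.

\begin{corollary}\label{cor:state}
In Theorem \ref{thm:bank}, let $(A_t,C_t)=(A,C)$ be observable and let $Q_t\preceq\beta I$. Then there are estimates $\hat x_t$, linear in the last $n$ outputs of Algorithm \ref{alg}, such that
\[
\E\sum_t\|\hat x_t-x_t\|^2\le c(A,C,\beta)\log(2\kappa)\ \E\sum_t\tr[\Sigma_t(Q,I)] .
\]
\end{corollary}

Take the planar tracking model of \cite{huang,han}, here with $R_t=I$:
\[
A=\begin{pmatrix}I_2&I_2\\0&I_2\end{pmatrix},\quad C=\begin{pmatrix}I_2&0\end{pmatrix},\quad
Q_t=q_t\begin{pmatrix}I_2/3&I_2/2\\I_2/2&I_2\end{pmatrix},\quad \kappa^{-1}\le q_t\le1 .
\]
The position error and the total state error of our estimates are each within a factor $O(\log2\kappa)$ of the oracle's, for every path $(q_t)$.

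Affine filters lose a power of $\kappa$ on this model. Write $L(q)$ for the oracle risk at constant intensity $q$. The Kolmogorov--Szeg\H{o} formula, applied to the second differences of $y_t$, gives
\[
\lim_{T\to\infty}\frac{L(q)}T=2-2\exp\Big(-\frac1{2\pi}\int_{-\pi}^\pi\log\Big(1+\frac{q(2+\cos\omega)}{3|1-e^{i\omega}|^4}\Big)d\omega\Big)\asymp q^{1/4}.
\]
An affine filter has risk $qB+V$ with $B,V\ge0$. If its ratio is at most $p$, then $B\le pL(1)$ and $V\le pL(1/\kappa)$. Hence $L(q)\le p\,(qL(1)+L(1/\kappa))$. Taking $q=\kappa^{-1/4}$ gives $p\gtrsim\kappa^{3/16}$ for all sufficiently large $T$. This applies to the filter of \cite{han} with any fixed reference and radius.

\subsection{Pairs trading}
Here the state holds the intercept and slope of a regression of one stock price on another price $p_t$. Thus $A_t=I_2$, $C_t=(1,p_t)$, and $s_t$ is the regression value from which the spread is measured. Algorithm \ref{alg} needs $C_t$ only at time $t$. If \eqref{subg} holds conditionally on the path $(p_t)$, with $Q_t$ in the range \eqref{range}, then Theorem \ref{thm:bank} gives $J\le800\log(2\kappa)\,\E[L(Q)]$. The regressor need not be stationary or persistently exciting.

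\appendix
\section{Proofs of results}\label{sec:app}
\subsection{Proof of Lemma \ref{lem:kf}}
\begin{proof}
(a) The error covariance of a fixed linear estimator is linear and nondecreasing in $(Q,R)$. The matrices $P_t$ and $\Sigma_t$ are the least such covariances, for the data $y_{1:t-1}$ and $y_{1:t}$ respectively.

(b) The left side is the least total error in estimating $s_{g+1:e}$ from $x_g$ and $y_{1:e}$, which is more information than the oracle has. For the last claim, use $\tr[K(I+K)^{-1}]\ge\tr[K]/(1+\tr[K])$.

(c) The innovations $\iota_t=y_t-\mu_t$ are obtained from $Y-\bar Y$ by a unit block triangular map. In the design model they are independent with covariances $I+S_t$. This gives the determinant identity and shows that the quadratic form equals $\sum_t\iota_t^\top(I+S_t)^{-1}\iota_t$. Finally, $y_t-f_t=(I+S_t)^{-1}\iota_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
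We use Theorems \ref{thm:bank} and \ref{thm:dir}, which are proved independently below.
\begin{proof}
\textbf{Affine upper bound.} Let $f$ be the Kalman filter with design $(bQ^0,I)$, where $b=\rho\sqrt\gamma$. We have
\[
\|f_t-s_t\|^2=\|y_t-f_t\|^2-\|v_t\|^2+2v_t^\top(f_t-s_t),
\]
and the last term has mean $2\,\tr[G_tR_t]\le2\,\tr[G_t]$. Lemma \ref{lem:kf}(c) therefore gives
\[
J(f)\le\tr\big[K(Q)(I+bK(Q^0))^{-1}\big]+2L(bQ^0).
\]
Since $\kappa\le b\sqrt\gamma$, we have $I+K(Q)\preceq\sqrt\gamma\,(I+bK(Q^0))$. The first term is thus at most $\sqrt\gamma\,D(Q)\le\sqrt\gamma\,L(\rho Q,\rho R)$. The second is at most $2L(bQ,bR)$. Hence $J(f)\le3\rho\sqrt\gamma\,L(Q,R)$.

\smallskip\noindent\textbf{Logarithmic upper bounds.} Condition \eqref{subg} holds with $Q'=Q+\rho Q^0$. This path lies between $(1+\rho)Q^0$ and $\kappa'(1+\rho)Q^0$, where $\kappa'=(\kappa+\rho)/(1+\rho)\le2\gamma$. Moreover $L(Q')\le(1+\rho)L(Q,R)$. Apply Theorem \ref{thm:bank} with this nominal covariance and $\kappa'$. For $\Pi_{\rm dir}$, apply Theorem \ref{thm:dir} with the vectors $\sqrt{1+\rho}\,b_j$ and $\kappa'$.

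\smallskip\noindent\textbf{Conventions for lower bounds.} All prices are nondecreasing in $n$, since coordinates may be left unobserved. We may also use singular $Q^0_t$. Indeed, add $\varepsilon I$ to $Q^0_t$ and $Q_t$ and reveal the added noise to the filter. The filter then faces the original problem, while the oracle risk converges uniformly as $\varepsilon\to0$.

\smallskip\noindent\textbf{Two sensors.} Let $n=T=1$, $Q_1=Q_1^0=1$ and $C_1=(1,1)^\top$. Let $R_1$ be $\mathrm{diag}(1/\rho,1)$ or $\mathrm{diag}(1,1/\rho)$. In both models $L\le2/\rho$. Writing $y_1=(y',y'')$, the two posterior means of the state are $(\rho y'+y'')/(\rho+2)$ and $(y'+\rho y'')/(\rho+2)$. For $\rho\ge2$ they differ by at least $|y'-y''|/4$. Both densities of $y_1$ are bounded below on the unit disc, uniformly in $\rho$. So the sum of the two risks of any filter is $\gtrsim1$. Since prices are at least $1$, all three prices are $\gtrsim\rho$ for every $\rho$. This proves the lower bounds for $\gamma\le256$. From now on, $\gamma=\kappa/\rho>256$.

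\smallskip\noindent\textbf{Affine lower bound.} Let $n=m=T=1$, $C_1=1$ and $Q^0_1=(\kappa\rho)^{-1/2}$. Consider an affine filter with slope $a$. Its ratio is at least $a^2\sqrt{\kappa\rho}$ at $(Q^0_1,1)$, and at least $(1-a)^2\sqrt{\kappa\rho}$ at $(\kappa Q_1^0,1/\rho)$. Hence $\Pi_{\rm aff}\ge\rho\sqrt\gamma/4$.

\smallskip\noindent\textbf{Unknown timing.} This is the classical sparse obstruction \cite{donoho}, argued as in \cite{brown}. Let $n=m=1$, $T=\lfloor\sqrt\gamma\rfloor\ge16$, $A_t=0$, $C_t=1$ and $Q^0_t=1/(T\rho)$. Model $0$ has $Q=Q^0$ and $R=1$, so $L\le1/\rho$. Model $j$ differs only in $Q_j=\log T$ and $R_j=1/\rho$. It satisfies \eqref{range} and has $L\le2/\rho$.

Suppose a filter has ratio at most $p$, where $p\ge1$. Some $j$ has $\E_0(\hat s_j-s_j)^2\le p/(T\rho)$, and so $\E_0\hat s_j^2\le4p/(T\rho)$. On $E=\{y_j^2\le\log T\}$, the likelihood ratio of the data under model $j$ to model $0$ is at most $\sqrt T$. Hence $\E_j[\hat s_j^2 1_E]\le p/\rho$, and
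\[
\log T\lesssim\E_j[s_j^21_E]\le2\E_j[\hat s_j^21_E]+2\E_j(\hat s_j-s_j)^2\le6p/\rho .
\]
This proves the lower bound for $\Pi_{\rm dir}$ in every dimension, and for $\Pi$ when $n=1$.

\smallskip\noindent\textbf{Unknown direction.} Let $n\ge2$. Work in dimension $d=\min\{n,\lfloor\sqrt\gamma/4\rfloor\}$, so that $d\ge2$ and $k/8\le d\le k$. Take $m=1$, $A_t=I$, $Q^0_1=I$ and $Q^0_t=0$ for $t\ge2$. With $\lambda^2=(\kappa-1)/d$, consider
\[
Q_1=I+\lambda^2\theta\theta^\top,\qquad \theta\in\{1\}\times[-1,1]^{d-1}.
\]
The state is constant and equals $z+\lambda\zeta\theta$, with independent standard normal $z\in\R^d$ and $\zeta\in\R$. First observe coordinate $1$ with $R_1=1/\rho$. Then, for each $i\ge2$, observe coordinate $i$ multiplied by $2^l/\lambda$, with $R_t=1$, for $l=0,\dots,M-1$. Here $M$ is the number of integers $l\ge0$ with $4^l\le\lambda^2/(d\rho)$. Since $\lambda^2/(d\rho)\ge\gamma/(2d^2)\ge8$, we have $M\gtrsim\log(1+\gamma/k^2)$.

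The oracle can estimate coordinate $i\ge2$ by $\theta_iy_1$, with error variance at most $3$. Thus
\[
L\le\frac1\rho+3(d-1)\cdot\frac{4}{3d\rho}\le\frac5\rho .
\]
Now draw $\theta_2,\dots,\theta_d$ independently with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, and reveal $z$ and $\zeta$ to the filter. This prior vanishes at the endpoints and has Fisher information $\pi^2$. By the van Trees inequality \cite{gill}, data with Fisher information $\mathcal I$ leave a mean square error of at least $1/(\pi^2+\mathcal I)$. At step $(i,l)$ the unknown part of the signal is $2^l\zeta\theta_i$, and $\mathcal I\le\frac434^l\zeta^2$. The error at this step is therefore at least
\[
\E\frac{4^l\zeta^2}{\pi^2+\frac434^l\zeta^2}\ge\E\frac{\zeta^2}{\pi^2+\frac43\zeta^2}\gtrsim1 .
\]
Some $\theta$ thus has ratio $\gtrsim\rho(d-1)M$, which proves \eqref{main}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ew}}
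\begin{proof}
Suppose $\E e^{\theta^\top v}\le e^{\|\theta\|^2/2}$ for all $\theta$, and let $0\preceq G\preceq I$. Integrating over $\theta\sim N(0,G/2)$ gives
\begin{equation}\label{quad}
\E e^{v^\top Gv/4}\le\det(I-G/2)^{-1/2}\le e^{\tr[G]/2}.
\end{equation}
Fix $t$ and $\alpha$, and drop them from the notation. Write $f-s=b+Gv$, where $b=(I-G)(\mu-s)$ is determined by $\cF_{t-1}$ and $w_t$. Since $\|b+Gv\|^2\ge\frac12\|b\|^2-v^\top Gv$,
\[
H:=\tfrac12\|f-s\|^2-r+\|v\|^2\le\big(2v^\top b-\tfrac14\|b\|^2\big)+\big(\tfrac52v^\top Gv-5\,\tr[G]\big).
\]
Conditionally on $\cF_{t-1}$ and $w_t$, the Cauchy--Schwarz inequality, \eqref{subg} and \eqref{quad} yield
\[
(\E e^{H/20})^2\le\E e^{v^\top b/5-\|b\|^2/40}\cdot\E e^{v^\top Gv/4-\tr[G]/2}\le1 .
\]
Put $Z_t=\sum_\alpha\pi_{t-1}(\alpha)e^{-(r^\alpha_t-\|v_t\|^2)/20}$. By Jensen's inequality,
\[
Z_te^{\|\hat s_t-s_t\|^2/40}\le Z_t\sum_\alpha\pi_t(\alpha)e^{\|f_t^\alpha-s_t\|^2/40}=\sum_\alpha\pi_{t-1}(\alpha)e^{H^\alpha_t/20}.
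\]
The product over $t$ of the left sides therefore has mean at most $1$, so its logarithm has nonpositive mean. Since $\prod_tZ_t=\sum_\alpha\pi(\alpha)e^{-\Delta^\alpha/20}$, we obtain
\[
J(\hat s)\le-40\,\E\log\sum_\alpha\pi(\alpha)e^{-\Delta^\alpha/20}.
\]
Finally, $-\log\sum_\alpha\pi(\alpha)e^{-\Delta^\alpha/20}\le\sum_\alpha\nu(\alpha)\Delta^\alpha/20+\KL(\nu\|\pi)$ holds pathwise, again by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bank}}
\begin{proof}
Let $\cG$ be the set of checkpoints and put $\bar L=\E[L(Q)]$. By Lemma \ref{lem:kf}(a),
\[
\ell_t(Q^0)\le\ell_t(Q)\le\kappa\ell_t(Q^0),\qquad \Lambda_T\le\bar L,\qquad |\cG|\le4\kappa\Lambda_T .
\]
Living members have distinct values of $\lfloor4\kappa\Lambda_g\rfloor$, each less than $\kappa+1$ below that of the newest member. This bounds the size of the bank.

For $\alpha\subset\cG$, let $f^\alpha$ be the nominal Kalman filter whose prediction is reset to $(\bar x_g,\bar P_g)$ at each $g\in\alpha$. Under the prior $\pi$, a checkpoint is a restart with probability $1/(1+\kappa)$, or with probability $1$ if the clock has advanced by at least $1/4$ since the last restart. Time $0$ serves as the initial restart. Summing the weights \eqref{ew} over paths with the same latest restart gives Algorithm \ref{alg}. We apply Lemma \ref{lem:ew} with $\nu$ concentrated on one random path $\alpha$.

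\smallskip\noindent\textbf{Choice of restarts.} After a restart at $g$, restart at the first checkpoint $t$ with $\sum_{u=g+1}^t\ell_u(Q)\ge1/4$. Then $|\alpha|\le4L(Q)$. The path restarts whenever the prior forces it to, so
\begin{equation}\label{code}
\E[-\log\pi(\alpha)]\le\E|\alpha|\log\kappa+|\cG|\log(1+1/\kappa)\le4(1+\log\kappa)\bar L .
\end{equation}
Let $g(t)$ be the last element of $\alpha\cup\{0\}$ not exceeding $t$. It is $\cF_{t-1}$-measurable, and
\begin{equation}\label{half}
\sum_{u=g(t)+1}^t\ell_u(Q)<1/2 .
\end{equation}
Indeed, the sum up to the last checkpoint is below $1/4$. After that checkpoint the clock advances by less than $1/(4\kappa)$, which adds less than $1/4$.

\smallskip\noindent\textbf{One segment.} Put $d_t=C_t\xi_{g(t),t}$ and $X_g=(x_g-\bar x_g)^\top\bar P_g^{-1}(x_g-\bar x_g)$. Fix $g\in\alpha$ and stack the times with $g(t)=g$. The measurements are $Y=Ox_g+d+v$, where $O$ is the observability matrix of the segment. Their design mean is $O\bar x_g$. Their design covariance is $W+O\bar P_gO^\top$, where $W\succeq I$ accounts for the noises within the segment. By Lemma \ref{lem:kf}(c) and the ridge regression identity,
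\[
\sum_t\|y_t-f^\alpha_t\|^2\le\min_u\big\{u^\top\bar P_g^{-1}u+\|Y-O\bar x_g-Ou\|^2\big\}\le X_g+\|d+v\|^2 .
\]
Let $P_t^0$ and $S^0_t$ belong to the nominal filter without restarts. Then $P_g^0\preceq\bar P_g\preceq\kappa P^0_g$, so $S_t\succeq S^0_t$ on the segment. Comparing ordered eigenvalues gives
\[
\tr[G^\alpha_t]-\ell_t(Q^0)\le\log\det(I+S_t)-\log\det(I+S_t^0).
\]
By Lemma \ref{lem:kf}(c), the right sides sum to
\[
\log\det(W+O\bar P_gO^\top)-\log\det(W+OP^0_gO^\top)\le n\log\kappa,
\]
because $O$ has rank at most $n$. On the initial segment the same estimates hold without the terms $X_g$ and $n\log\kappa$. Consequently,
\begin{equation}\label{delta}
\Delta^\alpha\le\sum_{g\in\alpha}(X_g+5n\log\kappa)+\sum_t(\|d_t\|^2+2d_t^\top v_t)+5\Lambda_T .
\end{equation}
The cross terms have mean zero, since $d_t$ is determined by $\cF_{t-1}$ and $w_t$. The restart times may depend on the errors, so we bound the other terms through exponential moments.

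\smallskip\noindent\textbf{Errors at restarts.} For fixed $g$, the error $x_g-\bar x_g$ is a deterministic linear function of the noises. Successive conditioning in \eqref{subg} gives $\E e^{\theta^\top(x_g-\bar x_g)}\le e^{\theta^\top\bar P_g\theta/2}$. By \eqref{quad}, $\E e^{X_g/4}\le2^{n/2}$. With $B_1=2n\log2+4\log\kappa$, use $X_g\le B_1+4e^{(X_g-B_1)/4}$ and sum the exponential terms over all of $\cG$:
\begin{equation}\label{restart}
\E\sum_{g\in\alpha}X_g\le B_1\E|\alpha|+4|\cG|/\kappa\le(4B_1+16)\bar L .
\end{equation}

\noindent\textbf{Noise within segments.} Fix $g<t$ and put $\Phi_u=A_t\cdots A_{u+1}$. Define
\[
\Gamma=\sum_{u=g+1}^t\Phi_uQ_u\Phi_u^\top,\qquad a_{g,t}=\tr[C_t\Gamma C_t^\top],
\]
and define $\Gamma^0\succ0$ and $a^0_{g,t}$ likewise from $Q^0$. By \eqref{subg}, $\E\exp(\theta^\top\xi_{g,t}-\theta^\top\Gamma\theta/2)\le1$. Integrate over $\theta\sim N(0,(\Gamma^0)^{-1})$ and use $\Gamma\preceq\kappa\Gamma^0$. This gives
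\[
\E e^{X_{g,t}/2}\le(1+\kappa)^{n/2},\qquad X_{g,t}:=\xi_{g,t}^\top(\Gamma+\Gamma^0)^{-1}\xi_{g,t}.
\]
With $B_2=n\log(1+\kappa)+4\log\kappa$,
\[
\|C_t\xi_{g,t}\|^2\le2a_{g,t}X_{g,t}\le2B_2\,a_{g,t}+4\kappa\,a^0_{g,t}\,e^{(X_{g,t}-B_2)/2},
\]
and the exponential has mean at most $\kappa^{-2}$.

Lemma \ref{lem:kf}(b) is an algebraic inequality in $Q$, so it applies to the realized path. Together with \eqref{half}, it gives $\sum_ta_{g(t),t}\le2L(Q)$, where $a_{t,t}=0$. Each pair $(g(t),t)$ also lies in the deterministic set of pairs $g\le t$ with $g\in\cG\cup\{0\}$ and $\Lambda_t-\Lambda_g\le1/2$. By Lemma \ref{lem:kf}(b), the sum of $a^0_{g,t}$ over this set is at most $|\cG|+2\Lambda_T\le6\kappa\Lambda_T$. Hence
\begin{equation}\label{within}
\E\sum_t\|d_t\|^2\le(4B_2+24)\bar L .
\end{equation}

Substituting \eqref{code} and \eqref{delta}--\eqref{within} in Lemma \ref{lem:ew}, we conclude that
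\[
J(\hat s)\le(8B_1+8B_2+40n\log\kappa+160\log\kappa+250)\,\bar L\le400\,n\log(2\kappa)\,\bar L .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dir}}
\begin{proof}
For $j\in\mathcal J_t$, let $\phi_j$ be the response of $s_{1:T}$ to the input $w_t=b_j$. Discard indices with $\phi_j=0$. Write
\[
K_q=K(Q(q))=\sum_jq_j\phi_j\phi_j^\top,\qquad \tau_j(q)=\phi_j^\top(I+K_q)^{-1}\phi_j .
\]

\noindent\textbf{The filter.} Let $M=1+\lfloor\log_2\kappa\rfloor$. Under the prior $\pi$, the counts $N_{j,i}$, $0\le i<M$, are independent Poisson variables with means $\tau_j(1)/M$. Each configuration defines variances $\tilde q_j=\sum_i2^iN_{j,i}/\tau_j(1)$, and a Kalman filter with design $(Q(\tilde q),I)$. We aggregate these filters by \eqref{ew}.

\smallskip\noindent\textbf{The comparison law.} Fix the true $q$. Abbreviate $K=K_q$, $\tau_j=\tau_j(q)$ and $D=D(Q)=\sum_jq_j\tau_j$. Since $1\le\tau_j(1)/\tau_j\le\kappa$, there is $0\le i_j<M$ such that $h_j=2^{i_j}/\tau_j(1)$ satisfies $1/2<h_j\tau_j\le1$. Under $\nu_0$, let the counts $N_j=N_{j,i_j}$ be independent Poisson variables with means $\lambda_j=q_j/h_j$, and let all other counts vanish. Then $\E_{\nu_0}\tilde q=q$ and $\sum_j\lambda_j\le2D$.

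The determinant and the adjugate of $I+K_{\tilde q}$ are affine in each $\tilde q_j$, because $\phi_j\phi_j^\top$ has rank one. By independence, their $\nu_0$-means are the determinant and the adjugate of $I+K$. Following \cite{derezinski}, define
\[
\frac{d\nu}{d\nu_0}=\frac{\det(I+K_{\tilde q})}{\det(I+K)} .
\]
Then $\nu$ is a probability, and
\begin{equation}\label{inv}
\E_\nu(I+K_{\tilde q})^{-1}=(I+K)^{-1}.
\end{equation}
The Poisson identity $\E[NF(N)]=\lambda\E[F(N+1)]$ gives
\[
\E_\nu N_j=\lambda_j\frac{\det(I+K+h_j\phi_j\phi_j^\top)}{\det(I+K)}=\lambda_j(1+h_j\tau_j)\le2\lambda_j .
\]
Hence $\E_\nu\tilde q\le2q$ and $\E_\nu\sum_jN_j\le4D$.

\smallskip\noindent\textbf{Relative entropy.} By concavity of $\log\det$,
\[
\E_\nu\log\frac{d\nu}{d\nu_0}\le\log\det(I+2K)-\log\det(I+K)\le D .
\]
The ratio of $\lambda_j$ to the prior mean of $N_j$ is $q_jM2^{-i_j}\le(2\kappa)^2$. The prior means sum to $D(Q^0)\le D$. Thus $\log(d\nu_0/d\pi)\le2\log(2\kappa)\sum_jN_j+D$, and
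\[
\KL(\nu\|\pi)\le2D+8D\log(2\kappa).
\]

\noindent\textbf{Scores.} By \eqref{subg}, the stacked vectors satisfy $\E ss^\top\preceq K$ and $\E sv^\top=0$. Lemma \ref{lem:kf}(a) gives $\E_\nu L(Q(\tilde q))\le L(2Q)\le2L(Q)$. By Lemma \ref{lem:kf}(c) and \eqref{inv},
\[
\E\sum_\alpha\nu(\alpha)\Delta^\alpha\le\E\big[y^\top(I+K)^{-1}y-\|v\|^2\big]+10L(Q)\le D+10L(Q).
\]
Lemma \ref{lem:ew} now gives $J\le20L(Q)+82D+320D\log(2\kappa)$, and $82\le120\log2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}
\begin{proof}
Rescale so that $1\le R_t\le\rho$. In this proof $k=n-1$. We may assume $\rho\ge256\cdot16^k3^n$, since otherwise the claim is trivial for small $c$. Let $h\ge3$ be the largest integer with $256\cdot16^kh^n\le\rho$, and put
\[
a^2=2h-2,\qquad N=128\cdot16^kh,\qquad \sigma_j^2=Na^2h^j\quad(0\le j<k).
\]
Then $1\le\sigma_j^2\le\rho$.

\smallskip\noindent\textbf{The system.} An experiment produces data and a Gaussian target $Z$. At level $0$ there are no data and $Z\sim N(0,1)$. At level $j+1$, take two independent experiments of level $j$, with targets $Z'$ and $Z''$. Measure $U=aZ'$ a further $N$ times, and set $Z=U+Z''$. In the \emph{null} version, all $N$ measurements have noise variance $\sigma_j^2$. In the \emph{planted} version, one uniformly chosen measurement in each such group has variance $1$ instead, independently across groups. After level $k$, measure $\sqrt{\rho/h^k}\,Z$ once, with noise variance $\rho$.

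This is a model \eqref{model} with known $Q_t$ and $m=1$. We use $C_t=0$ at steps that only create, scale or add variables. Level $j$ needs $j+1$ state coordinates, because one coordinate stores $U$ while the second copy runs. Singular $Q_t$ are allowed by the convention in the proof of Theorem \ref{thm:main}.

\smallskip\noindent\textbf{The oracle.} Given the planted positions, the target at level $j$ can be estimated with error variance $j+1$. For $j\ge1$, add the precise measurement of $U$ to the estimate of $Z''$. During a group at level $j+1$, the oracle can use $a$ times the estimate of $Z'$. Thus every planted path has
\[
L\le Na^2\sum_{j<k}2^{k-1-j}(j+1)+n\rho/h^k\le c_1^n\,h^2\le c_1^n\rho^{2/n}
\]
for a universal $c_1$. Here we used $\rho<256\cdot16^k(2h)^n$.

\smallskip\noindent\textbf{The precise measurements are hidden.} In the null version everything is jointly Gaussian. The posterior variance of the target at level $j$ is $h^j$. Indeed, the new measurements halve the variance $a^2h^j$ of $U$, and $a^2/2+1=h$.

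Let $\delta_j$ be the total variation distance between the planted and null laws of (target, data) at level $j$. Then $\delta_0=0$. At level $j+1$, replacing both planted sub-experiments by null ones changes this law by at most $2\delta_j$. We compare the resulting law with the null law.

Write $\sigma=\sigma_j$, and let $\epsilon_1,\dots,\epsilon_N$ be the noises of the last group. Let $\eta$ be the density ratio of $N(0,1)$ to $N(0,\sigma^2)$. The likelihood ratio of (target, data) is the null conditional mean of $N^{-1}\sum_i\eta(\epsilon_i)$ given $Z$ and the data. Under this conditioning, $U$ has variance
\[
\Big(\frac{2}{a^2h^j}+\frac1{h^j}\Big)^{-1}=r\sigma^2,\qquad r=\frac1{2Nh}.
\]
Let $\epsilon'$ be a conditionally independent copy of $\epsilon$. Since each $U+\epsilon_i$ is observed, the law of total covariance shows that $\epsilon_i$ and $\epsilon_l'$ have correlation $1-r$ if $i=l$, and $-r$ otherwise. For a centered Gaussian pair with variances $\sigma^2$ and correlation $u$, direct integration gives
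\[
\E[\eta(\epsilon_i)\eta(\epsilon'_l)]=\big(1-u^2(1-\sigma^{-2})^2\big)^{-1/2}\le(1-u^2)^{-1/2}.
\]
This is at most $r^{-1/2}$ if $i=l$, and at most $1+r^2$ otherwise. The second moment of the likelihood ratio is the average of these $N^2$ terms. Hence the chi-square divergence satisfies
\[
\chi^2\le\frac1{N\sqrt r}+r^2=\frac{4^{-k}}8+r^2\le\frac{4^{-k}}4 .
\]
Total variation is at most $\sqrt{\chi^2}/2$. Therefore $\delta_{j+1}\le2\delta_j+2^{-k}/4$, and $\delta_k\le1/4$.

\smallskip\noindent\textbf{Conclusion.} In the null version, the last signal has a Gaussian posterior with variance $\rho/2$. Any filter misses it by at least $0.6\sqrt{\rho/2}$ with probability at least $1/2$. The last measurement is generated in the same way in both versions, so this probability is at least $1/4$ in the planted version. Some planted path therefore has $J\gtrsim\rho$. Dividing by the bound on $L$ proves the theorem.
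\end{proof}

\subsection{Proof of Corollary \ref{cor:state}}
\begin{proof}
Let $O^+$ be a left inverse of the matrix that stacks $C,CA,\dots,CA^{n-1}$. Set $\hat x_t=A^{n-1}O^+\hat s_{t-n+1:t}$ for $t\ge n$, and $\hat x_t=0$ for $t<n$. Then $\hat x_t-x_t$ is a linear function of the last $n$ values of $\hat s_u-s_u$ and $w_u$, with coefficients bounded in terms of $A$ and $C$. Hence
\[
\E\sum_t\|\hat x_t-x_t\|^2\le c(A,C)\Big(J(\hat s)+\E\sum_t\tr[Q_t]\Big).
\]
Apply Theorem \ref{thm:bank}, together with
\[
\ell_t(Q)\le\|C\|^2\tr[\Sigma_t],\qquad \Sigma_t\succeq(Q_t^{-1}+C^\top C)^{-1}\succeq\frac{Q_t}{1+\beta\|C\|^2}.\qedhere
\]
\end{proof}
\end{document}
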